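# Nonlinear units and loss floors in RNN training

Claude

*Autonomous unpublished manuscript*

## Abstract

ReLU-based recurrent neural networks (RNNs) are widely used to reconstruct dynamical systems (DS) from time series. The cost of locating their fixed points, cycles and bifurcations can grow exponentially with the number of ReLUs, so it matters how many of these a given system requires. Here we answer this question exactly for RNNs with $P$ nonlinear units and arbitrarily many linear ones, running in continuous time or with a vanishing time step. We first prove that a flow can be approximated to any accuracy if and only if $P$ is at least the number of its equations that remain nonlinear after the best linear change of coordinates. This number is one for the Rössler system and two for Lorenz-63. We then determine the optimal loss for every $P\ge1$. For any ergodic measure, the infimum of the mean squared error converges, as sequences become long, to the integral over frequency of all but the $P$ largest eigenvalues of the data's cross-spectral matrix. Finally, RNNs with $m$ inputs and $d$ outputs are universal approximators if and only if $P\ge\max(m,d)$. The results are the same for ReLU, tanh and other common activations, and the lower bounds on the loss hold at every time step size.

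## 1 Introduction

An RNN trained on observations from an unknown DS is scientifically useful to the extent that it can be analyzed. For piecewise-linear RNNs (PLRNNs), Eisenmann et al. [9] showed how to compute fixed points and cycles exactly, and used these to trace jumps in the training loss back to bifurcations. The main obstacle is combinatorial. A network with $P$ ReLUs has up to $2^P$ linear subregions, and up to $2^{Pk}$ sequences of subregions could support a $k$-cycle. Their algorithm SCYFI searches this space heuristically.

Another approach is to keep $P$ small. Almost-linear RNNs (AL-RNNs) [6] combine a few ReLUs with many linear units and perform well on chaotic benchmarks. It has not been known how far this can be pushed. Standard approximation theorems use more and more nonlinear units as the error tends to zero. They do not say whether linear units can take over this role, or how much accuracy is lost when $P$ is too small. In practice, one therefore cannot tell whether a loss plateau reflects a training problem or a limit of the model class.

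We give three answers, all in the regime where the number of linear units and the time resolution are unrestricted. First, the number of ReLUs that a vector field requires can be read off from its equations, and it does not grow with the accuracy. Second, for any number of ReLUs the optimal long-horizon loss is given by an explicit formula. Although both the system and the network are nonlinear, this formula involves only second-order statistics of the data. Third, we find the exact number of nonlinear units needed for universal approximation of input-driven systems. All three rest on the fact that $P$ scalar units, connected to a fixed linear system, can replace any nonlinear component with $P$ inputs and $P$ outputs.

## 2 Related Work

**RNNs with few linear subregions.** Brenner et al. [6] introduced AL-RNNs and observed strong gains in reconstruction quality at one ReLU for the Rössler system and at two for Lorenz-63. They select $P$ empirically. Tamura and Tanaka [17] reduce trained models to few visited subregions, Pals et al. [13] use low-rank connectivity to limit the search for fixed points, and Brändle et al. [5] develop continuous-time PLRNNs. To our knowledge, matching upper and lower bounds on $P$ were not available for either a given flow or a given loss level.

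**Approximation theory.** RNNs approximate flows on finite horizons [10], and linear filters followed by a polynomial readout approximate operators with fading memory [4]. In both results the nonlinear part grows with the accuracy. Minimum-width theorems for deep networks [8, 14] have thresholds resembling that of our Theorem 4, but they let the depth, and hence the total number of nonlinear units, diverge.

**Multiplexing.** A single nonlinear node can imitate a network by sharing time among virtual nodes, using a delay loop with an externally masked input [2] or feedback gains modulated in time [16]. Hoppensteadt and Izhikevich [11] address the connections of an oscillator network through frequencies with distinct pairwise differences. We borrow both ideas, time sharing and distinct differences, and combine them with classical averaging. Our networks are finite-dimensional, all their weights are constant, and their readout is linear. Under these constraints one node is in general not enough.

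**Principal components in the frequency domain.** The spectral expression in Theorem 3 is the residual of Brillinger's dynamic principal component analysis [7, Ch. 9], which concerns two-sided linear filters applied to a stationary series. We show that it is also the optimal loss of nonlinear RNNs that receive only an initial condition and run freely for a finite time.

## 3 Theoretical analysis

In sect. 3.1 we characterize what networks with $P$ nonlinear units can express. Sects. 3.2 and 3.3 derive the number of units a flow requires and the optimal loss, and sect. 3.4 treats inputs.

### 3.1 Networks with $P$ nonlinear units

Let $\dot\xi=f(\xi)$ with $f$ locally Lipschitz on $\mathbb R^n$, and let $\mathcal X$ be a compact forward-invariant set. Initial conditions $\xi_0$ are drawn from a probability measure $\nu$ with support $\mathcal X$. The data are $x(t)=\psi(\xi(t;\xi_0))$, where $\psi:\mathcal X\to\mathbb R^d$ is continuous.

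A *$P$-unit network* is a system

$$\dot z=Az+W\phi(Vz+b)+Cs+h,\qquad \hat x=Dz, \tag{1}$$

with $z\in\mathbb R^M$, $V\in\mathbb R^{P\times M}$ and $W\in\mathbb R^{M\times P}$. The dimension $M$ is arbitrary and all parameters are constant. The input $s$ is absent until sect. 3.4. The initial state $z(0)$ is an affine function of $\xi_0$, so that no nonlinearity is hidden in an encoder.

The activation $\phi$ acts element-wise. We assume that it is Lipschitz, is not constant, and has a finite limit at $-\infty$. This covers ReLU, tanh, the logistic function, softplus and GELU. It also covers the leaky ReLU, since a linear term in $\phi$ can be absorbed into $A$ and $h$. Appending $Vz+b$ to the state brings eq. (1) into the AL-RNN form of [6].

The optimal loss on sequences of length $T$ is

$$\mathcal L_P(T)=\inf\ \frac1T\,\mathbb E_\nu\int_0^T|\hat x(t)-x(t)|^2\,dt, \tag{2}$$

where the infimum runs over all $P$-unit networks. In the discrete-time version, the right-hand side of eq. (1) is the next state, the network takes $N$ steps, and each output is held for a time $T/N$. We denote its optimal loss by $\mathcal L_P^N(T)$.

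Write $(K*u)(t)=\int_0^tK(t-\tau)u(\tau)\,d\tau$. A *$P$-channel filter model* is a function

$$\hat x(t,\xi_0)=a(t)+\Phi(t)\xi_0+\big(K*u(\cdot,\xi_0)\big)(t), \tag{3}$$

where $a$, $\Phi$, the $d\times P$ kernel $K$ and the signal $u:[0,T]\times\mathcal X\to\mathbb R^P$ are arbitrary continuous functions. By variation of constants, every $P$-unit network is of this form, with $K(t)=De^{At}W$ and $u=\phi(Vz+b)$. In a network, $u$ must satisfy a feedback equation. Our first theorem shows that this constraint costs nothing.

**Theorem 1.** *Every $P$-channel filter model is a uniform limit, on $[0,T]\times\mathcal X$, of outputs of $P$-unit networks.*

*Proof.* See Appx. A.2.1.

**Corollary 1.** *The optimal loss $\mathcal L_P(T)$ does not depend on $\phi$. It is unchanged if any number of nonlinear units is allowed subject to $\operatorname{rank}W\le P$. Moreover, $\mathcal L^N_P(T)\ge\mathcal L_P(T)$ for all $N$, and $\mathcal L^N_P(T)\to\mathcal L_P(T)$ as $N\to\infty$.*

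*Proof.* See Appx. A.2.1.

### 3.2 The number of ReLUs required by a flow

Define the *nonlinear rank* of $f$ on $\mathcal X$ as

$$r=n-\dim\{w\in\mathbb R^n:\ w^{\mathsf T}f\text{ agrees with an affine function on }\mathcal X\}.$$

This is the number of equations that stay nonlinear after the best linear change of coordinates. Changing coordinates in this way and back gives

$$f(\xi)=L\xi+c+Bg(\xi)\quad\text{on }\mathcal X, \tag{4}$$

with $B\in\mathbb R^{n\times r}$ and $g$ continuous. We call $\mathcal X$ *trapping* if the flow maps it into its interior at some time $t_0>0$.

**Theorem 2.** *Let the full state be observed, $x=\xi$, and let $T>0$.*

*(i) If $P<r$, then $\mathcal L_P(T)>0$.*

*(ii) If $P\ge r$, then $P$-unit networks approximate the flow uniformly on $[0,T]\times\mathcal X$. In particular, $\mathcal L_P(T)=0$.*

*(iii) If $\mathcal X$ is trapping, then for every $\varepsilon>0$ a single $r$-unit network is accurate on all time windows. That is, for all $\xi_0\in\mathcal X$ and $t\ge0$ there is $\xi_t\in\mathcal X$, equal to $\xi_0$ when $t=0$, such that*

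$$|\hat x(t+\tau)-\xi(\tau;\xi_t)|\le\varepsilon\qquad(0\le\tau\le T).$$

*Proof.* See Appx. A.2.2.

The obstruction in (i) is algebraic. Convolution is commutative, so the nonlinear parts of any $P+1$ outputs of eq. (3) satisfy a determinant identity. This identity survives limits, however large the network or its weights become.

### 3.3 The loss floor

Now let $\nu$ be invariant and ergodic, as for the natural measure of an attractor. Then $x(t)$ is stationary, and

$$\operatorname{Cov}\big(x(t),x(0)\big)=\int_{\mathbb R}e^{i\omega t}S(\omega)\,\mu(d\omega).$$

Here $\mu$ is a finite symmetric measure, and the cross-spectral matrix $S(\omega)=\overline{S(-\omega)}$ is positive semidefinite, with eigenvalues $\lambda_1(\omega)\ge\dots\ge\lambda_d(\omega)$. Put

$$\mathcal E_P=\int_{\mathbb R}\sum_{j>P}\lambda_j(\omega)\,\mu(d\omega). \tag{5}$$

This does not depend on the reference measure $\mu$. When a spectral density exists, it can be computed with $d\omega$ instead. Let $\varrho(t)$ be the total variance of $x(t)$ explained by linear regression on $\xi_0$.

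**Theorem 3.** *For every $P\ge1$,*

$$\lim_{T\to\infty}\mathcal L_P(T)=\mathcal E_P. \tag{6}$$

*Moreover, for every finite $T$,*

$$\mathcal L_P(T)\ \ge\ \mathcal E_P-\frac1T\int_0^T\varrho(t)\,dt. \tag{7}$$

*Proof.* See Appx. A.2.3.

Each additional ReLU therefore recovers exactly one more eigenvalue of $S(\omega)$ at every frequency. No hyperbolicity or mixing is assumed. The networks may depend on $T$, and their linear part may be unstable, so the lower bound does not follow from the stationary theory in [7]. It rests instead on a trace identity for delay-invariant spaces of signals on a finite interval (Lemma 2).

### 3.4 Networks with inputs

Let $m,d\ge1$, and let $\mathcal S$ be the set of $1$-Lipschitz inputs $s:[0,T]\to\mathbb R^m$ with $s(0)=0$, equipped with the uniform norm. An operator $\mathcal G:\mathcal S\to C([0,T],\mathbb R^d)$ is *causal* if $\mathcal Gs(t)$ depends only on $s|_{[0,t]}$. Networks now start from a fixed state.

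**Theorem 4.** *The $P$-unit networks (1) approximate every continuous causal operator, uniformly on $[0,T]\times\mathcal S$, if and only if $P\ge\max(m,d)$.*

*Proof.* See Appx. A.2.4.

In particular, a linear time-invariant system with one ReLU in feedback is a universal model for systems with one input and one output.

## 4 Emulating many nonlinear units with few

All upper bounds come from one construction. For a signal $w$ on $[0,t_1]$, define

$$[w]=\sup\Big\{\Big|\int_t^{t'}w\Big|:\ 0\le t\le t'\le\min(t+1,t_1)\Big\}.$$

A *stable kernel* is a matrix function $D'e^{A't}W'$ in which all eigenvalues of $A'$ have negative real part.

**Lemma 1.** *Let $P\ge1$. Let $F:\mathbb R^q\to\mathbb R^q$ and $g:\mathbb R^q\to\mathbb R^P$ be continuous, let $\Gamma\in\mathbb R^{q\times P}$, let $K$ be a stable $d\times P$ kernel, and let $R,\ell,\varepsilon>0$. There is a $P$-unit network, with initial state affine in $\zeta_0\in\mathbb R^q$, that has the following property.*

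*For every $|\zeta_0|<R$ and every $\ell$-Lipschitz input $s:[0,\infty)\to\mathbb R^P$ with $s(0)=0$ and $|s|\le\ell$, there is a locally Lipschitz curve $\zeta:[0,\infty)\to\mathbb R^q$ with $\zeta(0)=\zeta_0$ such that*

$$[\dot\zeta-F(\zeta)-\Gamma s]\le\varepsilon,\qquad|\hat x-K*g(\zeta)|\le\varepsilon \tag{8}$$

*on every interval $[0,t_1]$ on which $|\zeta|\le R$.*

*Proof.* See Appx. A.1.1.

Fast linear oscillators divide time into short periods and keep the nonlinear units silent except during certain slots. In slot $j$ they play the part of unit $j$ of a wide network. A time-invariant linear system cannot tell which slot a signal came from, but it can respond to the lag since that signal was sent. We place the slots so that this lag identifies both sender and receiver. One kernel can then store all the connection weights. A further, much longer slot exchanges signals with the input and the readout.

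## 5 Benchmark systems and implications for training

**Standard benchmarks.** The Rössler system has one nonlinear equation, so one ReLU suffices. The Lorenz-63 system

$$\dot x_1=10(x_2-x_1),\qquad\dot x_2=28x_1-x_2-x_1x_3,\qquad\dot x_3=x_1x_2-\tfrac83x_3$$

has $r=2$ on any set with interior. These are the values at which [6] report strong empirical gains, although we do not claim that trained networks use the mechanism of sect. 4. For Lorenz-96 in dimension $n\ge4$, the $n$ quadratic terms are linearly independent, so $r=n$ on any set with interior.

Theorem 3 quantifies what a single ReLU must miss on the Lorenz attractor. Let $S_{11}$ and $S_{33}$ be the power spectral densities of $x_1$ and $x_3$.

**Corollary 2.** *For the fully observed Lorenz-63 attractor with its physical measure, $\mathcal L_2(T)=0$ for all $T$, whereas*

$$\lim_{T\to\infty}\mathcal L_1(T)=\int_{\mathbb R}\min\Big\{\Big(2+\frac{\omega^2}{100}\Big)S_{11}(\omega),\ S_{33}(\omega)\Big\}\,d\omega>0.$$

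*Proof.* See Appx. A.2.5.

**Bifurcation parameters.** A parameter can be appended to the state as a constant variable. Doing so for the coefficient $28$ above changes only an equation that is already nonlinear. By Theorem 2(ii), one network with two ReLUs thus approximates the Lorenz flow on $[0,T]$ over any compact range of this parameter, including all bifurcation values in that range.

**Delay embeddings.** If the coordinates of $x$ are time shifts of one scalar signal, as for the membrane potentials in [9], then $S(\omega)$ has rank at most one and $\mathcal E_1=0$. The floor therefore depends on what is observed, and can vanish for arbitrarily complicated underlying dynamics.

**Diagnosing plateaus.** For fully observed systems, the right-hand side of eq. (7) is determined by the covariances of the data. By Corollary 1, it bounds the free-running loss of every AL-RNN with $P$ ReLUs and affine initialization. If training reaches this level, neither more linear units nor a different training algorithm can lower the loss.

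## 6 Discussion

We determined how many nonlinear units an RNN needs to reproduce a flow, what loss remains when it has fewer, and how many it needs for universality. In each case the limiting resource is the number of independent signals that pass through the nonlinearity. The complexity of the nonlinear functions can be moved entirely into the linear part.

This has a consequence for DS analysis. In our construction even an equilibrium of the target is represented by a fast hidden oscillation. An accurate model with few linear subregions therefore need not have fixed points that correspond to those of the data-generating system.

The upper bounds are existence results. They use many linear units, large weights and undamped oscillators, and we do not show that gradient descent finds such solutions. At a fixed time step we prove only the lower bounds, which become exact as the step tends to zero. The optimal loss under joint limits on the step size and the number of linear units remains open.

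## References

[1] V. Araújo and I. Melbourne. Exponential decay of correlations for nonuniformly hyperbolic flows with a $C^{1+\alpha}$ stable foliation, including the classical Lorenz attractor. *Ann. Henri Poincaré* 17, 2016.

[2] L. Appeltant et al. Information processing using a single dynamical node as complex system. *Nat. Commun.* 2:468, 2011.

[3] W. Tucker. A rigorous ODE solver and Smale's 14th problem. *Found. Comput. Math.* 2, 2002.

[4] S. Boyd and L. O. Chua. Fading memory and the problem of approximating nonlinear operators with Volterra series. *IEEE Trans. Circuits Syst.* 32, 1985.

[5] A. Brändle, L. Eisenmann, F. Götz and D. Durstewitz. Continuous-time piecewise-linear recurrent neural networks. arXiv:2602.15649, 2026.

[6] M. Brenner, C. J. Hemmer, Z. Monfared and D. Durstewitz. Almost-linear RNNs yield highly interpretable symbolic codes in dynamical systems reconstruction. *NeurIPS*, 2024.

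[7] D. R. Brillinger. *Time Series: Data Analysis and Theory*. Holden-Day, 1981.

[8] Y. Cai. Achieve the minimum width of neural networks for universal approximation. *ICLR*, 2023.

[9] L. Eisenmann, Z. Monfared, N. Göring and D. Durstewitz. Bifurcations and loss jumps in RNN training. *NeurIPS*, 2023.

[10] K. Funahashi and Y. Nakamura. Approximation of dynamical systems by continuous time recurrent neural networks. *Neural Netw.* 6, 1993.

[11] F. C. Hoppensteadt and E. M. Izhikevich. Oscillatory neurocomputers with dynamic connectivity. *Phys. Rev. Lett.* 82:2983, 1999.

[12] M. Leshno, V. Ya. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Netw.* 6, 1993.

[13] M. Pals, A. E. Sağtekin, F. Pei, M. Gloeckler and J. H. Macke. Inferring stochastic low-rank recurrent neural networks from neural data. arXiv:2406.16749, 2024.

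[14] S. Park, C. Yun, J. Lee and J. Shin. Minimum width for universal approximation. *ICLR*, 2021.

[15] E. D. Sontag. *Mathematical Control Theory*, 2nd ed. Springer, 1998.

[16] F. Stelzer, A. Röhm, R. Vicente, I. Fischer and S. Yanchuk. Deep neural networks using a single neuron: folded-in-time architecture using feedback-modulated delay loops. *Nat. Commun.* 12:5164, 2021.

[17] H. Tamura and G. Tanaka. From redundancy to minimality: fixed-point-guided hierarchical reduction of learned piecewise-linear dynamics. arXiv:2610.01369, 2026.

## A Appendix

### A.1 Auxiliary results

Let $\mathbb T=\mathbb R/\mathbb Z$ and $0<\delta\le1$. We use four elementary facts.

**(F1)** For a stable kernel $K$, we have $|K*w|\le C_K[w]$ with $C_K$ independent of $t_1$. To see this, integrate by parts on each unit interval of lags and sum the exponentially decaying bounds.

**(F2)** If $\chi$ is bounded with mean zero on $\mathbb T$, then

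$$[\chi(\cdot/\delta)w]\le\delta\|\chi\|_\infty\big(\|w\|_\infty+\operatorname{Lip}w\big).$$

Each full period contributes at most $\delta^2\|\chi\|_\infty\operatorname{Lip}w$, and the remainder is shorter than $\delta$.

**(F3)** If $\mathcal Z\subset\mathbb T$ has measure $|\mathcal Z|$, then both $[1_{\mathcal Z}(\cdot/\delta)]$ and $\int_0^te^{-(t-\tau)}1_{\mathcal Z}(\tau/\delta)\,d\tau$ are at most $2|\mathcal Z|$. This follows by summing over periods.

**(F4)** Let $F$ be Lipschitz on the ball of radius $R$, and let $\zeta$ be as in Lemma 1. Suppose that an exact solution starts at a point of $\zeta$, at a time up to which $|\zeta|\le R$, and stays in the ball of radius $R-1$ for a time $T$. By Grönwall's inequality, $\zeta$ stays within $(T+1)e^{T\operatorname{Lip}F}\varepsilon$ of it, provided that this number is less than $1$.

#### A.1.1 Proof of Lemma 1

By changing $h$, we may assume $\phi(-\infty)=0$. As $\phi$ is Lipschitz and not constant, it has a nonzero derivative $\phi'_*$ at some point $y_*$. Put $\phi_*=\phi(y_*)$, and let $\mathbf 1\in\mathbb R^P$ be the vector of ones.

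**Step 1: Reduction to linear $g$.** Suppose that the lemma holds for linear $g$. For general $g$, let $g_0=\max_{|\zeta|\le R}|g|$ and append a variable $p$ with

$$\dot p=\lambda(g(\zeta)-p),\qquad p(0)=0.$$

Apply the linear case to $(\zeta,p)$ with output $p$, radius $R+g_0+2$ and tolerance $\varepsilon'\le1$.

While $|\zeta|\le R$ and $|p|\le g_0+2$, the defect $w=\dot p-\lambda(g(\zeta)-p)$ satisfies $[w]\le\varepsilon'$. Since $p=\lambda e^{-\lambda t}*g(\zeta)+e^{-\lambda t}*w$, (F1) gives $|p|\le g_0+1$ if $\varepsilon'$ is small enough. By continuity, this bound holds for as long as $|\zeta|\le R$. Consequently

$$[g(\zeta)-p]\le([\dot p]+[w])/\lambda\le(2g_0+3)/\lambda.$$

Choosing $\lambda$ large and then $\varepsilon'$ small proves eq. (8), by (F1). From now on, $g(\zeta)=G\zeta$.

**Step 2: Virtual units.** The function $\phi$ is continuous and not a polynomial, so shallow networks are dense in the continuous functions on any compact set [12]. Choose

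$$\Psi(\zeta)=\sum_{j=1}^N\alpha_j\,\phi(v_j^{\mathsf T}\zeta+\beta_j),\qquad\alpha_j\in\mathbb R^q,$$

within $\varepsilon/2$ of $\zeta+F(\zeta)-\Gamma G\zeta$ on $|\zeta|\le R$. Put

$$Y=1+\max\big\{|y_*|,\ \max_j(|v_j|R+|\beta_j|)\big\},\qquad U=\sup\{|\phi(y)|:\ y\in(-\infty,Y]^P\}<\infty.$$

Let $\kappa\in(0,1)$ be small. Splitting each term of $\Psi$ into equal copies, we may assume $|\alpha_j|\le\kappa$. This changes $N$, but not $\sum_j|\alpha_j|$, $\max_j|v_j|$, $Y$ or $U$. Constants in $O(\cdot)$ below depend only on these four numbers, on $\phi$ and $y_*$, and on the data of the lemma.

Choose $0<\eta\le\kappa$ such that

$$|\phi(y_*+\eta v)-\phi_*-\eta\phi'_*v|\le\kappa\eta\qquad\text{for }|v|\le\|G\|R+\ell. \tag{9}$$

Define read matrices, biases and write matrices by

$$V_0=\eta G,\qquad b_0=y_*\mathbf 1,\qquad W_0=\Gamma/(\eta\phi_*'),$$

$$V_j=\mathbf 1v_j^{\mathsf T},\qquad b_j=\beta_j\mathbf 1,\qquad W_j=\alpha_j\mathbf 1^{\mathsf T}/P\qquad(1\le j\le N).$$

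**Step 3: Slots.** Choose $\theta_0,\dots,\theta_N\in\mathbb T$ whose differences $\theta_i-\theta_j$, $i\ne j$, are distinct and nonzero. A generic choice will do. Take $\rho>0$ so small that the closed arcs of radius $2\rho$ around these differences and around $0$ are disjoint.

Let $O_j$ be the closed arc of radius $\rho$ around $\theta_j$. These arcs are disjoint too. The slot $I_j\subset O_j$ is the concentric arc of length

$$|I_0|=\rho,\qquad|I_j|=\kappa\eta\rho/N\quad(j\ge1).$$

Put $\chi_j=1_{I_j}/|I_j|$. Choose continuous functions $\bar V$, $\bar b$ and $k$ on $\mathbb T$ such that:

- $\bar V=V_j$ and $\bar b=b_j$ on $O_j$;
- $k=V_iW_j/|I_j|$ within distance $2\rho$ of $\theta_i-\theta_j$, for $i\neq j$;
- $k=V_0W_0/|I_0|$ within distance $2\rho$ of $0$.

Next choose $0<\kappa'\le\kappa\eta\rho$ with $(2U+1)\|k\|_\infty\kappa'\le\kappa\eta$. Let $\gamma:\mathbb T\to[0,1]$ be continuous, equal to $0$ on the slots, and equal to $1$ elsewhere except on a transition set $\mathcal Z\subset\bigcup_jO_j$ with $|\mathcal Z|\le\kappa'$.

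**Step 4: The network.** Put $\zeta^{\rm free}(t)=e^{-t}\zeta_0-(1-e^{-t})\phi_*W_0\mathbf 1$. The activities will be $u=\phi(y)$, where, with $\theta=t/\delta$,

$$y(t)=\bar b(\theta)-\Lambda\gamma(\theta)\mathbf 1+\bar V(\theta)\zeta^{\rm free}(t)+\eta s(t)+\int_0^te^{-(t-\tau)}k\Big(\frac{t-\tau}{\delta}\Big)u(\tau)\,d\tau+\pi(t). \tag{10}$$

The error $\pi$ is specified below. If $|u|\le U$ on $[0,t)$ and $|\pi(t)|\le1$, all terms except the one containing $\Lambda$ are bounded independently of $\Lambda$, $\delta$ and $t$. Choose $\Lambda$ so large that, under these conditions,

$$\gamma(\theta)=1\quad\Longrightarrow\quad y(t)\le Y-1\text{ element-wise, and }|u(t)|\le\kappa'. \tag{11}$$

To obtain a finite network, replace $\bar b-\Lambda\gamma\mathbf 1$, $\bar V$ and $k$ by uniformly close trigonometric polynomials. Also replace $s$ by $\lambda_0e^{-\lambda_0t}*s$, which is within $\ell/\lambda_0$ of $s$. The error $\pi$ is the total change caused by these replacements. We make them so accurate that $|\pi(t)|\le\kappa\eta$ whenever $|u|\le U$ on $[0,t)$. The required accuracy does not depend on $\delta$.

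The output is

$$\hat x=K*\bar u,\qquad\bar u=\frac{u-\rho\phi_*\mathbf 1}{\eta\phi'_*\rho}-s. \tag{12}$$

All kernels and explicit functions of time are now finite sums of terms $t^je^{\omega t}$ with $\omega\in\mathbb C$. Hence $y$ and $\hat x$ are linear readouts of a finite-dimensional linear system driven by $u$, $s$ and a constant, with initial state affine in $\zeta_0$. Closing the loop by $u=\phi(y)$ gives a network of the form (1). Its solutions exist for all time because $\phi$ is Lipschitz.

**Step 5: The activities in each slot.** Define

$$\zeta(t)=\zeta^{\rm free}(t)+\int_0^te^{-(t-\tau)}\sum_{j=0}^N\chi_j(\tau/\delta)W_ju(\tau)\,d\tau, \tag{13}$$

and suppose that $|\zeta|\le R$ on $[0,t_1]$. Let $t\le t_1$ be such that $y\le Y$ element-wise on $[0,t)$, so that $|u|\le U$ there. Suppose that $\theta\in O_i$, and split the integral in eq. (10) according to the phase $\tau/\delta$.

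- Phases outside the slots contribute at most $\|k\|_\infty(2U|\mathcal Z|+\kappa')\le\kappa\eta$, by (F3) and eq. (11).
- For phases in $I_j$, the lag $(t-\tau)/\delta$ is within $2\rho$ of $\theta_i-\theta_j$. Unless $i=j\ge1$, the contribution is therefore exactly $V_i$ times the $j$th integral term of eq. (13).
- If $i=j\ge1$, the contribution differs from that expression by at most $2U\big(\|V_0W_0\|\,|I_i|/|I_0|+\|V_iW_i\|\big)$. This is $O(\kappa)$, because $V_0W_0=G\Gamma/\phi'_*$ and $|\alpha_i|\le\kappa$.

It follows that

$$y(t)+\Lambda\gamma(\theta)\mathbf 1=\begin{cases}y_*\mathbf 1+\eta(G\zeta+s)+O(\kappa\eta),&\theta\in O_0,\\ (v_i^{\mathsf T}\zeta+\beta_i)\mathbf 1+O(\kappa),&\theta\in O_i,\ i\ge1.\end{cases}$$

For small $\kappa$, this gives $y(t)\le Y-\frac12$. Outside the arcs $O_i$, the same bound follows from eq. (11). The hypothesis on $[0,t)$ is vacuous at $t=0$, and $y$ is continuous, so these estimates hold on all of $[0,t_1]$. Using eq. (9) and the Lipschitz property of $\phi$, we obtain

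$$u(t)=\begin{cases}\phi_*\mathbf 1+\eta\phi'_*(G\zeta+s)+O(\kappa\eta),&\theta\in I_0,\\ \phi(v_j^{\mathsf T}\zeta+\beta_j)\mathbf 1+O(\kappa),&\theta\in I_j,\ j\ge1.\end{cases} \tag{14}$$

**Step 6: Averaging.** Differentiating eq. (13) and inserting eq. (14) gives, almost everywhere,

$$\dot\zeta=-\zeta+\sum_{j\ge1}\chi_j\alpha_j\big(\phi(v_j^{\mathsf T}\zeta+\beta_j)+O(\kappa)\big)+\chi_0\Gamma\big(G\zeta+s+O(\kappa)\big)+(\chi_0-1)\phi_*W_0\mathbf 1.$$

In particular, $\zeta$ has a Lipschitz constant independent of $\delta$. By (F3), the error terms together have seminorm $O(\kappa)$. By (F2), replacing each $\chi_j$ by its mean $1$ in the remaining terms costs at most $\kappa$ once $\delta$ is small enough. Thus

$$[\dot\zeta-F(\zeta)-\Gamma s]\le\varepsilon/2+O(\kappa).$$

The part of $u$ at phases outside $I_0$ has seminorm at most

$$2U\Big(\sum_{j\ge1}|I_j|+|\mathcal Z|\Big)+\kappa'=O(\kappa\eta\rho).$$

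Together with eqs. (12) and (14) and (F2), this gives $[\bar u-G\zeta]=O(\kappa)$ for small $\delta$. By (F1), $|\hat x-K*G\zeta|=O(\kappa)$. None of the choices depends on $\zeta_0$, $s$ or $t_1$. Taking $\kappa$ small proves the lemma. ∎

#### A.1.2 A trace identity for delay-invariant spaces

Divide $[0,T]$ into $N$ cells of length $\Delta=T/N$. Let $Z$ be the operator that delays a step function by one cell, filling the first cell with zero and discarding the last value. Write $\hat e(\omega)=\int_0^Te^{-i\omega t}e(t)\,dt$ and $\operatorname{sinc}v=(\sin v)/v$.

**Lemma 2.** *Let $\mathcal U$ be a space of vector-valued step functions with $Z\mathcal U\subset\mathcal U$, and let $(e_i)$ be an orthonormal basis of $\mathcal U$ in $L^2[0,T]$. Then, for every $\omega$, the matrix $Q(\omega)=\sum_i\hat e_i(\omega)\hat e_i(\omega)^*$ satisfies*

$$0\preceq Q(\omega)\preceq TI,\qquad\operatorname{tr}Q(\omega)=\Delta\operatorname{sinc}^2(\omega\Delta/2)\dim\mathcal U.$$

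*Proof.* Bessel's inequality, applied to the function $e^{i\omega t}v$, gives $v^*Q(\omega)v\le T|v|^2$. For any real step function $e$, expanding the square gives

$$|\hat e(\omega)|^2=\Delta\operatorname{sinc}^2(\omega\Delta/2)\Big(\|e\|^2+2\sum_{j\ge1}\cos(j\omega\Delta)\langle Z^je,e\rangle\Big).$$

Now sum over the basis. For $j\ge1$, the sum $\sum_i\langle Z^je_i,e_i\rangle$ is the trace of $Z^j|_{\mathcal U}$. This operator is nilpotent, so its trace is zero. ∎

### A.2 Proofs of theorems

#### A.2.1 Proof of Theorem 1 and Corollary 1

Approximate $a$ and $\Phi$ in eq. (3) uniformly by polynomials. Then $a(t)+\Phi(t)\xi_0$ is the output of a nilpotent linear system with affine initial state. This settles $P=0$.

For $P\ge1$, approximate $K$ on $[0,T]$ by $e^{-t}$ times a polynomial, which is a stable kernel. Extend $u$ to a continuous function $g$ on $\mathbb R^{1+n}$. Apply Lemma 1 with $F\equiv(1,0)$, $\zeta_0=(0,\xi_0)$, no input and large $R$. By (F4), $\zeta(t)\to(t,\xi_0)$ uniformly as $\varepsilon\to0$. The output therefore converges uniformly to $K*u$. Adding the linear system proves the theorem.

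Hence $\mathcal L_P(T)$ equals the infimum of the loss over $P$-channel filter models, a class that does not involve $\phi$. If $W=W'W''$ with inner dimension $P$, then the network is such a model, with $u=W''\phi(Vz+b)$. This proves the first two claims of the corollary.

The output of a discrete-time network has the form (3), with $a$, $\Phi$ and $u$ step functions of time and $K$ a finite sum of point masses. Smoothing these shows that it is an $L^2$ limit of filter models, so $\mathcal L_P^N(T)\ge\mathcal L_P(T)$. Conversely, the Euler discretizations of any network (1) are discrete-time networks with the same $P$. Their outputs converge uniformly, so $\limsup_N\mathcal L^N_P(T)\le\mathcal L_P(T)$. ∎

#### A.2.2 Proof of Theorem 2

**(i)** By the definition of $r$, there is an $r\times n$ matrix $H$ such that the components of $Hf$ are linearly independent modulo affine functions on $\mathcal X$. Since $\nu$ has support $\mathcal X$, the same holds in $L^2(\nu)$. Choose $c_1,\dots,c_r\in L^2(\nu)$, orthogonal to all affine functions, with $\mathbb E[c_j(Hf)_i]=\delta_{ij}$.

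For a square-integrable function $w(t,\xi_0)$ with values in $\mathbb R^n$, define the $r\times r$ matrix

$$\mathsf M[w]_{ij}(t)=\mathbb E\big[c_j(\xi_0)\,(Hw(t,\xi_0))_i\big].$$

Let $\mathsf D[w]$ be its determinant in the commutative Banach algebra $(L^1[0,T],*)$. The map $w\mapsto\mathsf D[w]$ is continuous from $L^2(dt\otimes\nu)$ to $L^1[0,T]$.

For a filter model, the $c_j$ annihilate the affine part. So $\mathsf M[\hat x]$ is the convolution product of the $r\times P$ matrix $HK$ with a $P\times r$ matrix. If $P<r$, the Cauchy–Binet formula gives $\mathsf D[\hat x]=0$.

For the true flow, $\xi(t)=\xi_0+tf(\xi_0)+o(t)$ uniformly on $\mathcal X$. Thus $\mathsf M[\xi](t)=tI+o(t)$, and

$$\mathsf D[\xi](t)=\frac{t^{2r-1}}{(2r-1)!}+o(t^{2r-1})\qquad(t\to0).$$

This is not the zero function. The flow therefore lies outside the $L^2$ closure of the filter models, and $\mathcal L_P(T)>0$.

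**(ii)** By eq. (4),

$$\xi(t)=e^{Lt}\xi_0+\int_0^te^{L(t-\tau)}\big(c+Bg(\xi(\tau))\big)\,d\tau.$$

This is an $r$-channel filter model, and Theorem 1 applies.

**(iii)** If $r=0$, a linear network is exact, so let $r\ge1$. We first show that $L$ can be chosen stable.

Suppose that $w\in\mathbb C^n\setminus\{0\}$ satisfies $w^*L=\alpha w^*$ and $w^*B=0$. By eq. (4), the flow over time $t_0$ multiplies the diameter of $w^*\mathcal X$ by $e^{t_0\operatorname{Re}\alpha}$. The image of $\mathcal X$ is a compact subset of its interior, so this diameter strictly decreases. Hence $\operatorname{Re}\alpha<0$.

By the Hautus criterion [15], the absence of such vectors with $\operatorname{Re}\alpha\ge0$ implies that $L+BL'$ is stable for some matrix $L'$. Replace $L$ by $L+BL'$ and $g(\xi)$ by $g(\xi)-L'\xi$, and extend $g$ continuously to $\mathbb R^n$.

Apply Lemma 1 with $F=f$, $K(t)=e^{Lt}B$, $\zeta_0=\xi_0$, no input, large $R$ and tolerance $\varepsilon'$. Add to its output the solution of $\dot p=Lp+c$, $p(0)=\xi_0$. For small $\varepsilon'$, (F4) and the trapping property give, by induction, that $|\zeta|\le R$ on $[0,jt_0]$ and $\zeta(jt_0)\in\mathcal X$ for all $j\ge0$. Again by (F4), on $[jt_0,(j+1)t_0+T]$ the curve $\zeta$ is within $O(\varepsilon')$ of the true trajectory starting at $\zeta(jt_0)$.

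In particular, $\zeta$ stays within $O(\varepsilon')$ of $\mathcal X$. By eqs. (4) and (8) and uniform continuity, the defect $e=\dot\zeta-L\zeta-c-Bg(\zeta)$ satisfies $[e]\to0$ as $\varepsilon'\to0$, uniformly in $\xi_0$ and $t_1$. Since

$$\zeta-p-K*g(\zeta)=e^{Lt}*e,$$

(F1) and eq. (8) show that $\hat x-\zeta\to0$ uniformly for all $t\ge0$. For $jt_0\le t<(j+1)t_0$, the point $\xi_t=\xi(t-jt_0;\zeta(jt_0))$ therefore has the required property. ∎

#### A.2.3 Proof of Theorem 3

We may assume that $x$ has mean zero, since constants can be added to any network output. The flow maps $\mathcal X=\operatorname{supp}\nu$ onto itself, so it is defined there for all real times. It acts on $L^2(\nu)$ as a unitary group.

**Lower bound.** Replace the convolution in eq. (3) by Riemann sums on $N$ cells. This approximates any filter model uniformly by functions

$$\hat x=a+\Phi\xi_0+w,\qquad w(\cdot,\xi_0)\in\mathcal U,$$

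where $\mathcal U$ is the range of a block lower-triangular Toeplitz matrix acting on $\mathbb R^P$-valued step functions. Such a matrix commutes with the delay. Hence $Z\mathcal U\subset\mathcal U$ and $\dim\mathcal U\le PN$. It suffices to bound the loss of these functions uniformly in $N$.

Let $\Pi$ be the orthogonal projection onto $\mathcal U$, and write $\|\cdot\|$ for the norm of $L^2(dt\otimes\nu)$. Let $X$ be any centered stationary process with cross-spectral matrix $S_X$. Then

$$\|\Pi X\|^2=\sum_i\mathbb E\langle e_i,X\rangle^2=\int\operatorname{tr}\big(S_X(\omega)Q(\omega)\big)\,\mu(d\omega).$$

By Lemma 2, the diagonal entries of $Q(\omega)/T$ in an eigenbasis of $S_X(\omega)$ lie in $[0,1]$ and sum to at most $P$. The integrand is therefore at most $T$ times the sum of the $P$ largest eigenvalues. Writing $\mathcal E_P(X)$ for the quantity (5) of $X$, we obtain

$$\|(I-\Pi)X\|^2\ge T\,\mathcal E_P(X). \tag{15}$$

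It remains to account for the affine part. Let $\Theta$ be an orthogonal projection of $L^2(\nu)$ whose range contains the affine functions of $\xi_0$. It commutes with $\Pi$, and $(I-\Pi)(I-\Theta)\hat x=0$. Suppose that $(I-\Theta)x=(I-\Theta')X$ for a centered stationary process $X$ and an orthogonal projection $\Theta'$ of $L^2(\nu)$. Then

$$\begin{aligned}\|x-\hat x\|^2&\ge\|(I-\Pi)(I-\Theta')X\|^2\\&=\|(I-\Pi)X\|^2-\|(I-\Pi)\Theta'X\|^2\\&\ge T\,\mathcal E_P(X)-\|\Theta'X\|^2.\end{aligned} \tag{16}$$

Taking $X=x$, and $\Theta=\Theta'$ the projection onto the affine functions, proves eq. (7).

For the limit, decompose $L^2(\nu)=\mathcal H_{\rm p}\oplus\mathcal H_{\rm c}$ into the pure point and continuous spectral subspaces of the flow. Let $X$ be the component of $x$ in $\mathcal H_{\rm c}$. Let $\Theta'$ project onto the span of the $\mathcal H_{\rm c}$-components of the coordinates of $\xi_0$, and let $\Theta$ project onto $\mathcal H_{\rm p}\oplus\operatorname{ran}\Theta'$. Then eq. (16) applies.

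The function $t\mapsto\mathbb E|\Theta'X(t)|^2$ is a finite sum of squared moduli of Fourier transforms of measures without atoms. By Wiener's lemma its time average tends to zero, so $\|\Theta'X\|^2=o(T)$.

The spectral measure of $X$ is that of $x$ with the atoms removed. Each atom is the Gram matrix of the projections of $\psi_1,\dots,\psi_d$ onto one eigenspace of the flow. By ergodicity this eigenspace is one-dimensional, so the atom has rank at most one. Since $P\ge1$, we get $\mathcal E_P(X)=\mathcal E_P$. Thus $\liminf_T\mathcal L_P(T)\ge\mathcal E_P$.

**Upper bound.** We may assume $P\le d$. Following [7], choose a measurable $d\times P$ matrix $E(\omega)=\overline{E(-\omega)}$ whose columns are orthonormal eigenvectors for $\lambda_1(\omega),\dots,\lambda_P(\omega)$.

Fourier transforms of real, continuous, compactly supported functions are uniformly dense among the continuous conjugate-symmetric functions vanishing at infinity. By Lusin's theorem, $E$ is therefore a bounded $\mu$-almost-everywhere limit of Fourier transforms $\widehat K_0$ of such kernels $K_0$.

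Put $K_0^\dagger(t)=K_0(-t)^{\mathsf T}$ and $\tilde x=K_0\star K_0^\dagger\star x$, where $\star$ is convolution over $\mathbb R$. Then

$$\mathbb E|x(t)-\tilde x(t)|^2=\int\operatorname{tr}\Big((I-\widehat K_0\widehat K_0^*)\,S\,(I-\widehat K_0\widehat K_0^*)\Big)\,d\mu.$$

By dominated convergence, this is at most $\mathcal E_P+\varepsilon$ for a suitable $K_0$, supported in some interval $[-T_0,T_0]$.

Now define

$$K(t)=K_0(t-T_0),\qquad u(t,\xi_0)=(K_0^\dagger\star x)(t+T_0).$$

The signal $u$ involves future values of $x$. Because the system is deterministic, it is nevertheless a continuous function of $(t,\xi_0)$. So $K*u$ is a $P$-channel filter model. It equals $\tilde x(t)$ for $t\ge2T_0$ and is bounded before that time. By Theorem 1, $\limsup_T\mathcal L_P(T)\le\mathcal E_P+\varepsilon$. ∎

#### A.2.4 Proof of Theorem 4

Write $Js(t)=\int_0^ts$.

**Sufficiency.** By causality, $\mathcal Gs(0)$ does not depend on $s$, and we may subtract it. The function $(t,s)\mapsto\mathcal Gs(t)$ is uniformly continuous on the compact set $[0,T]\times\mathcal S$. Hence $\lambda e^{-\lambda t}*\mathcal Gs\to\mathcal Gs$ uniformly as $\lambda\to\infty$.

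The values $t,Js(t),J^2s(t),\dots$ determine all moments of $s|_{[0,t]}$, and therefore determine $\mathcal Gs(t)$. By the Stone–Weierstrass theorem, $\mathcal Gs(t)$ is uniformly close to a polynomial function $g$ of

$$\zeta=(t,Js,\dots,J^ks)$$

for some $k$. This vector solves an equation $\dot\zeta=F(\zeta)+\Gamma s$ with $F$ affine and $\zeta(0)=0$. If $P\ge\max(m,d)$, pad $s$ and $g$ with zeros, and extend $s$ constantly beyond $T$. Lemma 1 with $K(t)=\lambda e^{-\lambda t}(I_d,0)$, together with (F4), gives the approximation.

**Necessity of $P\ge d$.** For any network, the second difference $\hat x_s+\hat x_{-s}-2\hat x_0$ has the form $K*u$, with one $d\times P$ kernel $K$ for all inputs $s$. If $P<d$, any $d$ such differences thus have convolution determinant zero. This property passes to uniform limits.

Let $s^j$ have first component $jt/d$ and all others zero. Choose bounded continuous functions $\beta_i$ that vanish on $(-\infty,0]$ and satisfy $\beta_i(j/d)=\delta_{ij}$. The operator

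$$(\mathcal Gs)_i(t)=t\,\beta_i\big(s_1(t)/t\big),\qquad\mathcal Gs(0)=0,$$

is continuous and causal. Its second differences at $s^1,\dots,s^d$ form the matrix $tI$, whose convolution determinant is $t^{2d-1}/(2d-1)!\neq0$. So $\mathcal G$ cannot be approximated.

**Necessity of $P\ge m$.** Let $P<m$, fix a network, and put $K_{\rm in}(t)=Ve^{At}C$. If $K_{\rm in}*s=0$ on $[0,T]$, then the states driven by $\pm s$ equal the undriven state plus $\pm(e^{At}C)*s$. Consequently

$$\hat x_s+\hat x_{-s}-2\hat x_0=0. \tag{17}$$

We construct such an input whose size is bounded below independently of the network.

Let $\mathcal U$ consist of the $\mathbb R^m$-valued step functions $e$ on $N$ cells with $(K_{\rm in}*e)(j\Delta)=0$ for $j=1,\dots,N$. Then $Z\mathcal U\subset\mathcal U$ and $\dim\mathcal U\ge(m-P)N\ge N$. By Lemma 2, $\operatorname{tr}Q(0)\ge T$, so $Q_{ll}(0)\ge T/m$ for some $l$. This entry is the squared norm of the functional $e\mapsto\int_0^Te_l$ on $\mathcal U$, where $e_l$ denotes the $l$th component. Therefore $\mathcal U$ meets the set

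$$\mathcal B=\Big\{e\in L^2([0,T],\mathbb R^m):\ \|e\|\le1,\ \Big|\int_0^Te\Big|\ge\sqrt{T/m}\Big\}.$$

The set $\mathcal B$ is weakly compact, and convolution with $K_{\rm in}$ is a compact operator from $L^2$ to $C[0,T]$. Letting $N\to\infty$ along a subsequence gives $e\in\mathcal B$ with $K_{\rm in}*e=0$.

Put $s=T^{-1/2}J^2e$. Then $s\in\mathcal S$ by the Cauchy–Schwarz inequality, and $K_{\rm in}*s=0$. The operator $J^2:L^2\to C[0,T]$ is compact and injective, and $0\notin\mathcal B$. Hence $\|s\|_\infty\ge c_0>0$, where $c_0$ depends only on $m$ and $T$.

Consider an operator whose first component is $|s(t)|^2$. Its second difference at this input has uniform norm at least $2c_0^2$. By eq. (17), every $P$-unit network has error at least $c_0^2/2$ on one of the inputs $s$, $-s$ and $0$. ∎

#### A.2.5 Proof of Corollary 2

The first Lorenz equation is linear, so $r\le2$ and $\mathcal L_2(T)=0$ by Theorem 2.

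The classical Lorenz attractor carries a unique physical measure [3], which is mixing with exponential decay of correlations for smooth observables [1]. The spectral densities therefore exist and are real-analytic. Neither $x_1$ nor $x_3$ is constant on the attractor, so $S_{11}$ and $S_{33}$ are positive almost everywhere.

By uniqueness, the measure is invariant under $(x_1,x_2,x_3)\mapsto(-x_1,-x_2,x_3)$. Hence $x_3$ is uncorrelated with $x_1$ and $x_2$ at all lags. Since $x_2=x_1+\dot x_1/10$, the block of $S(\omega)$ belonging to $(x_1,x_2)$ has rank at most one and trace $(2+\omega^2/100)S_{11}(\omega)$. The eigenvalues of $S(\omega)$ are thus this trace, $S_{33}(\omega)$ and $0$. The claim follows from Theorem 3. ∎
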